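# Pseudo minimum phi-divergence estimator for multinomial logistic regression with complex sample design: limit law and exact conditions on the clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castilla, Martín and Pardo stated that, as the number of clusters grows, every pseudo minimum phi-divergence estimator has the same normal limit as the pseudo maximum likelihood estimator. This article shows that the statement is false in general, derives a limit law that replaces it, and determines when the original conclusion holds. Consider $n$ equally weighted clusters of size $m$ with overdispersion parameter $\nu$. For the Cressie-Read estimators with $\lambda>-1$, $\lambda\ne0$, the standard overdispersed distributions and any nonzero regression parameter, the conclusion holds if and only if $n\nu/m\to0$. The criterion extends to unequal sizes and weights. Exact conditions are also obtained for general smooth divergences. For multinomial clusters of a fixed size, the conclusion holds in general only if the estimator is identical to the pseudo maximum likelihood estimator.

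## 1 Introduction

Multinomial logistic regression relates a response with $d+1$ unordered categories to covariates $x\in\mathbb R^k$ through the probabilities
$$
\pi_r(\beta)=\frac{\exp(x^T\beta_r)}{\sum_{s=1}^{d+1}\exp(x^T\beta_s)},\qquad r=1,\dots,d+1, \tag{1}
$$
where $\beta_{d+1}=0$ and $\beta=(\beta_1^T,\dots,\beta_d^T)^T\in\mathbb R^{dk}$. In a stratified cluster sample, $\beta$ is usually estimated by pseudo maximum likelihood. For the normal limit of this estimator, see Binder (1983) and Morel (1989).

Castilla, Martín and Pardo (2016), abbreviated CMP, replaced the Kullback-Leibler divergence underlying that estimator by a general phi-divergence. Their main result, Theorem 4, asserts that the limit law is unchanged, with no condition on the cluster sizes. Castilla and Chocano (2021, Theorem 2.6) restate it and build Wald-type tests on it. Castilla, Ghosh, Martín and Pardo (2019) remark that the estimating equation is not unbiased, and turn to the density power divergence. We know of no result that determines when the asserted limit holds.

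The difficulty is that the divergence is computed on a table with $n(d+1)$ cells. The proof in CMP linearizes each cluster's contribution, but the $n$ remainders need not be small and need not cancel. Related questions were studied by Davis (1985) for the minimum logit chi-squared estimator with many binomial groups. Hooker (2016) found a non-negligible bias in kernel-based conditional disparity estimators. Neither work treats intra-cluster correlation.

In this paper we show that, for clusters with weights $w_i$, sizes $m_i$ and overdispersion parameters $\nu_i$, the problem is governed by
$$
\Lambda_n=\frac{\left(\sum_i w_i\nu_i\right)^2}{\sum_i w_i^2m_i\nu_i}, \tag{2}
$$
which equals $n\nu/m$ when these quantities are common to all clusters. The results are as follows.

* The estimator is asymptotically normal about a displaced centre, with a covariance that depends on $\phi$ (Theorem 5). For Cressie-Read $\lambda\ge0$ this holds for all cluster sizes. For every smooth $\phi$, the conclusion of CMP is recovered when $\Lambda_n\to0$.
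* For Cressie-Read $\lambda>-1$, $\lambda\neq0$, the condition $\Lambda_n\to0$ is also necessary. This holds at each nonzero parameter, for a class of laws containing the three response distributions used by CMP (Theorem 7).
* For a general $\phi$ other than Kullback-Leibler, growing clusters and only two specified moments, the exact condition is $\Lambda_n\to0$ or $\Lambda_n=O(1)$, according to the value of $\phi'''(1)$ (Theorem 8).
* For multinomial clusters, the exact conditions are $n=o(m)$, $n=o(m^3)$, $n=o(m^5),\dots$, according to the order of contact of $\phi$ with the Kullback-Leibler function. For fixed $m$, only pseudo maximum likelihood remains (Theorem 9).

Section 2 introduces the notation. Section 3 derives the asymptotic distribution, and Section 4 the necessary and sufficient conditions. Section 5 gives a numerical example and Section 6 some concluding remarks.

## 2 Multinomial logistic regression model and sampling conditions

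We list the clusters of all strata with a single index $i=1,\dots,n$. Cluster $i$ has non-random weight $w_i>0$, size $m_i$ and covariate $x_i$, and $\pi_i(\beta)$ is the vector (1) at $x_i$. The count vectors $\widehat Y_i$ are independent, with $E\widehat Y_i=m_i\pi_i(\beta_0)$. Everything except $d$, $k$ and $\beta_0$ may depend on $n$, including the number of strata. Put
$$
a_i=\frac{w_im_i}{\sum_lw_lm_l},\qquad P_i=\frac{\widehat Y_i}{m_i},\qquad p_i=\pi_i(\beta_0),\qquad \varepsilon_i=P_i-p_i .
$$
Let $\Delta(p)=\operatorname{diag}(p)-pp^T$. A star on a vector deletes its last component, and $\Delta^*(p)$ is $\Delta(p)$ without its last row. For a positive probability vector $p$, the kernel of $\Delta^*(p)$ consists of the constant vectors. Define
$$
v_i=\frac{E|\varepsilon_i|^2}{\operatorname{tr}\Delta(p_i)}\le1,\qquad b_n=\sum_ia_iv_i,\qquad\sigma_n^2=\sum_ia_i^2v_i,\qquad\Lambda_n=\frac{b_n^2}{\sigma_n^2},
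$$
and assume $\sigma_n>0$. The clusters are called *overdispersed* if
$$
V[\widehat Y_i]=\nu_im_i\Delta(p_i),\qquad\nu_i=1+\rho_i^2(m_i-1),\qquad 0\le\rho_i^2\le1. \tag{3}
$$
In that case $V[P_i]=v_i\Delta(p_i)$ with $v_i=\nu_i/m_i$, and $\Lambda_n$ is given by (2). We assume (3) only where it is stated.

The normalized pseudo score at $\beta_0$ and the two associated matrices are
$$
Z_n=\sum_ia_i\varepsilon_i^*\otimes x_i,\qquad G_n=V[Z_n],\qquad H_n=\sum_ia_i\Delta(p_i^*)\otimes x_ix_i^T .
$$
Below, $c$ and $C$ are positive constants that do not depend on $n$ or $i$. We use two conditions.

**(C1)** $|x_i|\le C$, $\ \sum_ia_ix_ix_i^T\succeq cI$, and $\max_ia_i\to0$.

**(C2)** $G_n\succeq c\sigma_n^2I$, and $\sum_ia_i^2E\big[|\varepsilon_i|^2\,1\{a_i|\varepsilon_i|>t\sigma_n\}\big]=o(\sigma_n^2)$ for every $t>0$.

Under (C1), all $p_{is}$ exceed some $\delta>0$. Moreover $cv_i\le E|\varepsilon_i|^2\le v_i$, $\ cI\preceq H_n\preceq CI$, $\ G_n\preceq C\sigma_n^2I$ and $\sigma_n\to0$. Adding (C2), Lindeberg's theorem gives $G_n^{-1/2}Z_n\to\mathcal N(0,I)$ in law.

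The weights are *balanced* if $c/n\le a_i\le C/n$. In that case $\Lambda_n\asymp\sum_iv_i$. The design has an *intercept* if the first coordinate of every $x_i$ is $1$. In that case any positive probability vector is the common value of the $p_i$ for some $\beta_0$.

**Definition 1.** A cluster has a *random partition law* if its units are divided into blocks by a random partition and, given the partition, each block independently receives one category drawn from $p_i$.

If $T_l$ are the relative block sizes, then $V[P_i]=(E\sum_lT_l^2)\Delta(p_i)$, so (3) holds with $v_i=E\sum_lT_l^2$. The class contains the following distributions.

* The multinomial: all blocks are singletons.
* The $m$-inflated: there is one block with probability $\rho^2$, and otherwise all blocks are singletons.
* The random-clumped: each unit independently joins a common block with probability $\rho$, and otherwise is a singleton.
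* The Dirichlet-multinomial: the partition is generated by the urn scheme of Blackwell and MacQueen (1973).

## 3 Pseudo minimum phi-divergence estimator: centre and asymptotic distribution

Throughout, $\phi$ is convex and continuous on $[0,\infty)$ and three times continuously differentiable on $(0,\infty)$, with $y^2\phi''(y)\to0$ as $y\downarrow0$. It is normalized by $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Finiteness of $\phi(0)$ is needed for the divergence to be finite when a cell is empty. Define
$$
A(y)=y\phi'(y)-\phi(y),\qquad B(y)=A(y)-(y-1),\qquad\gamma=A''(1)=1+\phi'''(1).
$$
Up to a shift of argument, $A$ is the residual adjustment function of Lindsay (1994), and $\gamma$ is its curvature. The function $A$ is nondecreasing and extends continuously to $A(0)=-\phi(0)<0$. Also $B(1)=B'(1)=0$. Since $(\phi(y)/y)'=A(y)/y^2$, we have $B\equiv0$ exactly when $\phi$ is the Kullback-Leibler function $\phi_0(y)=y\log y-y+1$.

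The Cressie-Read functions $\phi_\lambda(y)=\{y^{\lambda+1}-y-\lambda(y-1)\}/\{\lambda(1+\lambda)\}$ satisfy these assumptions for $\lambda>-1$. For them,
$$
A(y)=\frac{y^{1+\lambda}-1}{1+\lambda},\qquad A''(y)=\lambda y^{\lambda-1},\qquad\gamma=\lambda .
$$

**Definition 2** (CMP). The pseudo minimum phi-divergence estimator $\widehat\beta_\phi$ is a minimizer over $\mathbb R^{dk}$ of
$$
F_n(\beta)=\sum_ia_i\sum_{s=1}^{d+1}\pi_{is}(\beta)\,\phi\!\left(\frac{P_{is}}{\pi_{is}(\beta)}\right).
$$
For $\phi=\phi_0$ it is the pseudo maximum likelihood estimator $\widehat\beta_P$.

We take any measurable minimizer, and set $|\widehat\beta_\phi|=\infty$ if none exists. With functions and ratios acting componentwise,
$$
U_n(\beta):=-\nabla F_n(\beta)=\sum_ia_iu_i(P_i,\beta),\qquad u_i(P,\beta)=\big[\Delta^*(\pi_i(\beta))A(P/\pi_i(\beta))\big]\otimes x_i .
$$
Since $\Delta(p)(P/p-1)=P-p$,
$$
U_n(\beta_0)=Z_n+R_n,\qquad R_n=\sum_ia_i\big[\Delta^*(p_i)B(P_i/p_i)\big]\otimes x_i . \tag{4}
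$$
The term discarded in CMP is $R_n$. Write $\mu_n=ER_n$ and $S_n=\sum_ia_i|\varepsilon_i|^2$, so that $S_n\le2$ and $ES_n\le b_n$.

**Lemma 3.** *Assume (C1), and let $\mathcal K$ be a fixed closed ball centred at $\beta_0$.*

*(a) $|R_n|\le CS_n$, and $F_n(\beta)-F_n(\beta_0)\ge c\min(|\beta-\beta_0|^2,1)-CS_n$ for all $\beta\in\mathbb R^{dk}$.*

*(b) On $\mathcal K$, $\ |\nabla^2F_n(\beta)-H_n|\le C(|\beta-\beta_0|+S_n^{1/2})$. The Hessians are equicontinuous on $\mathcal K$, uniformly in $n$ and the data, and $\sup_{\mathcal K}|\nabla^2F_n-E\nabla^2F_n|=o_p(1)$.*

*(c) On $\mathcal K$, $\ |u_i(P_i,\beta)-Eu_i(P_i,\beta)|\le C(|\varepsilon_i|+E|\varepsilon_i|)$. Hence $E|U_n(\beta)-EU_n(\beta)|^2\le C\sigma_n^2$.*

**Proof.** (a) On $[0,1/\delta]$, both $\phi(y)$ and $|B(y)|$ are at most $C(y-1)^2$. Thus $F_n(\beta_0)$ and $|R_n|$ are at most $CS_n$. Convexity gives $\phi(y)\ge c\min\{(y-1)^2,|y-1|\}$, so
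$$
t\,\phi(z/t)\ge c(z-t)^2\qquad(0\le z\le1,\ 0<t\le1). \tag{5}
$$
Therefore $F_n(\beta)\ge c\sum_ia_i|\pi_i(\beta)-p_i|^2-CS_n$.

Put $\theta=\beta-\beta_0$ and $e_i=\sum_{r\le d}(x_i^T\theta_r)^2\le C|\theta|^2$. The logits are Lipschitz functions of $\pi$ on $\{|\pi-p_i|\le\delta/2\}$. Hence
$$
|\pi_i(\beta)-p_i|^2\ge c\min(e_i,1)\ge\frac{c\,e_i}{\max(1,C|\theta|^2)} .
$$
By (C1), $\sum_ia_ie_i\ge c|\theta|^2$, and (a) follows.

(b) The matrix $-\nabla_\beta u_i(P,\beta)$ is a fixed polynomial in $x_i$, $\pi_i(\beta)$, $A(y_s)$ and $y_sA'(y_s)$, where $y_s=P_s/\pi_{is}(\beta)$ is bounded on $\mathcal K$. At $(p_i,\beta_0)$ it equals $\Delta(p_i^*)\otimes x_ix_i^T$. Both $A(y)$ and $yA'(y)$ are continuous on $[0,\infty)$ and differentiable at $1$. This gives equicontinuity and, with $\sum_ia_i|\varepsilon_i|\le S_n^{1/2}$, the inequality. At each $\beta$ the entries of $\nabla^2F_n$ have variance at most $C\sum_ia_i^2\to0$. Equicontinuity makes the convergence uniform.

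(c) For any $L>1$, we have $|A(y)-A(y')|\le C|y-y'|$ when $y\in[0,L]$ and $y'\in[1/L,L]$. Thus $|u_i(P_i,\beta)-u_i(p_i,\beta)|\le C|\varepsilon_i|$. Centre this difference and use independence. ∎

**Lemma 4.** *Assume (C1).*

*(a) If $b_n\to0$, then $\widehat\beta_\phi$ is consistent and $(H_n+o_p(1))(\widehat\beta_\phi-\beta_0)=Z_n+R_n$.*

*(b) In all cases, $|\widehat\beta_\phi-\beta_0|\ge c|\mu_n|-O_p(\sigma_n)$.*

*(c) Under (C2), the convergence*
$$
G_n^{-1/2}H_n(\widehat\beta_\phi-\beta_0)\xrightarrow{\mathcal L}\mathcal N(0,I) \tag{N}
$$
*implies $\mu_n=o(\sigma_n)$.*

The matrix $nH_n^{-1}G_nH_n^{-1}$ is the finite-sample sandwich matrix of CMP. Thus (N) is the conclusion of their theorem whenever their limit matrices exist and are nonsingular.

**Proof.** A minimizer satisfies
$$
U_n(\beta_0)=\Big\{\int_0^1\nabla^2F_n\big(\beta_0+t(\widehat\beta_\phi-\beta_0)\big)\,dt\Big\}(\widehat\beta_\phi-\beta_0). \tag{6}
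$$

(a) By Lemma 3(a), when $S_n$ is small a minimizer exists, and all minimizers lie within $CS_n^{1/2}$ of $\beta_0$. Since $S_n=O_p(b_n)$, Lemma 3(b) and (6) give the expansion.

(b) We have $|U_n(\beta_0)|\le C|\widehat\beta_\phi-\beta_0|$. If the distance is at most $1$, this follows from (6). Otherwise it holds because $U_n(\beta_0)$ is bounded. By Lemma 3(c), $U_n(\beta_0)=\mu_n+O_p(\sigma_n)$.

(c) Under (N), equation (6) and Lemma 3(b) give
$$
U_n(\beta_0)=E[\nabla^2F_n(\beta_0)]\,(\widehat\beta_\phi-\beta_0)+o_p(\sigma_n). \tag{7}
$$
So every subsequence has a further subsequence along which $U_n(\beta_0)/\sigma_n$ has a centred normal limit. By (b), $\mu_n=O(\sigma_n)$, so Lemma 3(c) shows that $U_n(\beta_0)/\sigma_n$ has bounded second moments. Its mean $\mu_n/\sigma_n$ therefore tends to zero. ∎

The next theorem gives the limit law. Centring at the minimizer of the expected criterion is the usual device for misspecified models (White, 1982). Here it is needed although the regression model is correct.

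**Theorem 5.** *Assume (C1) and (C2).*

*(a) There is a constant $b_0>0$, depending only on $\phi$, $\beta_0$, the dimensions and the constants in (C1), with the following property. Suppose that $A$ is convex, or that $b_n\le b_0$ for all $n$. Then $EF_n$ has a unique minimizer $\beta_{\phi,n}$, and*
$$
|\beta_{\phi,n}-\beta_0|\asymp|\mu_n|\le Cb_n .
$$
*With $J_n=E\nabla^2F_n(\beta_{\phi,n})$ and $K_n=V[U_n(\beta_{\phi,n})]$,*
$$
\widehat\beta_\phi-\beta_{\phi,n}=J_n^{-1}U_n(\beta_{\phi,n})+o_p(\sigma_n).
$$
*The matrices $\sigma_n^{-2}J_n^{-1}K_nJ_n^{-1}$ are bounded. Along any subsequence on which they converge to $\Sigma$,*
$$
\sigma_n^{-1}(\widehat\beta_\phi-\beta_{\phi,n})\xrightarrow{\mathcal L}\mathcal N(0,\Sigma).
$$

*(b) For every $\phi$, if $\Lambda_n\to0$ then $\widehat\beta_\phi-\widehat\beta_P=o_p(\sigma_n)$ and (N) holds.*

**Proof.** (a) We first find a fixed ball $\mathcal K$ centred at $\beta_0$ such that:

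* $E\nabla^2F_n\succeq cI$ on $\mathcal K$;
* $EF_n$, and with probability tending to one $F_n$, exceed their values at $\beta_0$ everywhere outside the interior of $\mathcal K$.

Suppose $b_n\le b_0$. Lemma 3(b) gives the first property if the radius and $b_0$ are small. Since $V[S_n]\le C\sum_ia_i^2$, we have $S_n\le b_0+o_p(1)$. Lemma 3(a) then gives the second property, after reducing $b_0$.

Suppose instead that $A$ is convex. The divergence of one cluster is
$$
\phi(0)+\sum_sh_s(-\log\pi_s),\qquad h_s(z)=e^{-z}\{\phi(P_se^z)-\phi(0)\}.
$$
If $P_s=0$, then $h_s=0$. Otherwise, with $y=P_se^z$, the derivative $h_s'(z)=P_s\{A(y)-A(0)\}/y$ is nondecreasing in $z$. So each $h_s$ is convex. By Jensen's inequality,
$$
\sum_sh_s'(-\log\pi_s)=\sum_s\pi_sA(P_s/\pi_s)+\phi(0)\ge\phi(0).
$$
Every $-\log\pi_{is}(\beta)$ has Hessian $\Delta(\pi_i^*(\beta))\otimes x_ix_i^T$. Consequently
$$
\nabla^2F_n(\beta)\succeq\phi(0)\sum_ia_i\Delta(\pi_i^*(\beta))\otimes x_ix_i^T,
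$$
which gives the first property on any ball.

Convexity also gives $A(y)\ge y-1$, hence $\phi\ge\phi_0$ on $[1,\infty)$. Thus $\phi(y)\ge y\log y-y$ for all $y\geq 0$, and
$$
F_n(\beta)\ge-\sum_ia_ip_i^T\log\pi_i(\beta)-\beta^TZ_n-C\ge c|\beta|-\beta^TZ_n-C .
$$
The last step uses $-p_i^T\log\pi_i(\beta)\ge\delta\max_r|x_i^T\beta_r|$ and (C1). Since $F_n(\beta_0)\le C$, $EZ_n=0$ and $Z_n=o_p(1)$, a large ball has the second property.

In both cases $\beta_{\phi,n}$ exists, is unique, lies in $\mathcal K$ and solves $EU_n(\beta)=0$. As $EU_n(\beta_0)=\mu_n$ and $cI\preceq E\nabla^2F_n\preceq CI$ on $\mathcal K$, we get $|\beta_{\phi,n}-\beta_0|\asymp|\mu_n|$. Lemma 3(a) gives $|\mu_n|\le Cb_n$.

With probability tending to one, $\widehat\beta_\phi\in\mathcal K$ and $U_n(\beta_{\phi,n})=\bar J_n(\widehat\beta_\phi-\beta_{\phi,n})$, where $\bar J_n\succeq cI$ is the average of $\nabla^2F_n$ over the segment joining the two points. The left side is $O_p(\sigma_n)$ by Lemma 3(c). Hence the segment has length $O_p(\sigma_n)$, and $\bar J_n=J_n+o_p(1)$ by Lemma 3(b). This proves the expansion.

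Finally, $K_n\preceq C\sigma_n^2I$. Condition (C2) implies $\max_ia_iE|\varepsilon_i|=o(\sigma_n)$. By Lemma 3(c), the centred summands of $U_n(\beta_{\phi,n})/\sigma_n$ therefore satisfy Lindeberg's condition.

(b) Here $b_n=o(\sigma_n)$, so $b_n\to0$ and $R_n=o_p(\sigma_n)$. By Lemma 4(a), both estimators equal $\beta_0+H_n^{-1}Z_n+o_p(\sigma_n)$. ∎

**Remark 6.** For $\phi=\phi_0$ we have $\mu_n=0$, $J_n=H_n$ and $K_n=G_n$. Part (a) then gives the classical result that $\widehat\beta_P$ satisfies (N) for all cluster sizes.

## 4 Necessary and sufficient conditions for the classical limit

The first result applies to every Cressie-Read estimator with $\lambda>-1$, $\lambda\neq0$. It concerns each individual design and distribution, and allows unequal weights, sizes and correlations.

**Theorem 7.** *Assume (C1), and suppose that $A''$ has no zero in $(0,\infty)$. Suppose also that one of the following holds.*

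*(i) The clusters have random partition laws, $\beta_0\ne0$, and $\sum_ia_iv_ix_ix_i^T\succeq cb_nI$.*

*(ii) The cluster laws are arbitrary, the design has an intercept, and some category $s$ has $p_{is}\ge1-\delta_0$ for all $i$. Here $\delta_0>0$ is a constant depending only on $\phi$ and $d$.*

*Then $|\mu_n|\asymp b_n$, and:*

*(a) $\widehat\beta_\phi$ is consistent if and only if $b_n\to0$;*

*(b) $\widehat\beta_\phi-\beta_0=O_p(\sigma_n)$ if and only if $\Lambda_n=O(1)$;*

*(c) under (C2), the convergence (N) holds if and only if $\Lambda_n\to0$.*

*In case (i), moreover, $\gamma\,\beta_0^T\mu_n\le-cb_n$.*

The matrix condition in (i) follows from (C1) if the $v_i$ have a common order. It follows from (C2) if the weights are balanced, because then $G_n\preceq Cn^{-1}I_d\otimes\sum_ia_iv_ix_ix_i^T$ and $\sigma_n^2\asymp b_n/n$.

**Proof.** It suffices to prove the lower bounds on $\mu_n$. Indeed, once $|\mu_n|\ge cb_n$, the three necessity claims follow from Lemma 4(b) and (c). The sufficiency claims follow from Lemma 4(a) and $E|R_n|\le Cb_n$. We treat $\gamma>0$, so that $B''>0$. For $\gamma<0$, apply the same argument to $-B$.

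*Case (i).* Fix a cluster, with relative block sizes $T=(T_l)$. Let $\xi_l$ be independent uniform variables on $(0,1)$, independent of $T$, and put
$$
X_t=\frac1t\sum_lT_l1\{\xi_l\le t\},\qquad g_i(t)=EB(X_t).
$$
Then $P_{is}/p_{is}$ has the law of $X_{p_{is}}$.

We use the classical reverse martingale property of the uniform empirical distribution function. Let $\delta\le t'<t\le1$, and let $\mathcal F$ be generated by $T$ and the indicators $1\{\xi_l\le t\}$. Then
$$
E[X_{t'}\mid\mathcal F]=X_t,\qquad V[X_{t'}\mid\mathcal F]=\frac{t-t'}{t't^2}\sum_lT_l^2\,1\{\xi_l\le t\}.
$$
Since $B''\ge c$ on $[1/4,1/\delta]$ and $B''>0$ elsewhere, Taylor's formula gives
$$
B(y')-B(y)-B'(y)(y'-y)\ge c(y'-y)^2\qquad\big(y\in[\tfrac12,\tfrac1\delta],\ y'\in[0,\tfrac1\delta]\big).
$$
Use this on $\{X_t\ge1/2\}$, and Jensen's inequality on its complement. We obtain
$$
g_i(t')-g_i(t)\ge c\,E\big[1\{X_t\ge\tfrac12\}\,V[X_{t'}\mid\mathcal F]\big].
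$$
Given $T$ and the event $\xi_l\le t$, the variable $X_t$ is at most $1/t$ and has mean at least $1$. It is therefore at least $1/2$ with conditional probability at least $t/2$. As $v_i=E\sum_lT_l^2$, it follows that
$$
g_i(t')-g_i(t)\ge c\,v_i(t-t'),\qquad\delta\le t'<t\le1. \tag{8}
$$

Put $\eta_{ir}=x_i^T\beta_{0r}$, with $\eta_{i,d+1}=0$. By (4),
$$
\beta_0^T\mu_n=\sum_ia_i\sum_{r<s}p_{ir}p_{is}(\eta_{ir}-\eta_{is})\{g_i(p_{ir})-g_i(p_{is})\}.
$$
Since $\eta_{ir}-\eta_{is}=\log(p_{ir}/p_{is})$, inequality (8) bounds each inner term above by $-cv_i(\eta_{ir}-\eta_{is})^2$. Keeping only $s=d+1$ gives
$$
\beta_0^T\mu_n\le-c\sum_ia_iv_i\sum_{r\le d}(x_i^T\beta_{0r})^2\le-c\,b_n|\beta_0|^2 . \tag{9}
$$

*Case (ii).* Inequality (5) holds with $B$ in place of $\phi$, for the same reason. Take $\delta_0\le1/2$, and drop the index $i$. For every possible value of $P$,
$$
-[\Delta(p)B(P/p)]_s=p_s\Big\{\sum_{r\ne s}p_rB(P_r/p_r)-(1-p_s)B(P_s/p_s)\Big\}\ge p_s\Big\{c\sum_{r\ne s}\varepsilon_r^2-C\delta_0\varepsilon_s^2\Big\},
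$$
where $c$ and $C$ depend only on $\phi$. Because $\varepsilon_s^2\le d\sum_{r\neq s}\varepsilon_r^2$, the right side is at least $c|\varepsilon|^2$ when $\delta_0$ is small.

The intercept coordinates of $\mu_n$ are the first $d$ coordinates of $\sum_ia_i\Delta(p_i)EB(P_i/p_i)$. The last coordinate of this vector is minus their sum. Hence $|\mu_n|\ge cb_n$. ∎

Under (3), $v_i\ge\max(1/m_i,\rho_i^2)$. The estimators of Theorem 7 are thus inconsistent if the cluster sizes are bounded. They are also inconsistent if the correlations stay away from zero, however large the clusters are. Since $\mu_n=-\nabla EF_n(\beta_0)$, the sign in (9) shows that for $\lambda>0$ the expected divergence decreases when $\beta_0$ is shrunk towards zero. For $\lambda<0$ it decreases when $\beta_0$ is inflated.

We now remove the sign condition on $A''$. The next theorem also identifies the limit at the boundary $\Lambda_n\asymp1$.

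**Theorem 8.** *Assume (C1), balanced weights and (3).*

*(a) If (C2) holds and $\Lambda_n=O(1)$, then*
$$
\widehat\beta_\phi=\widehat\beta_P+H_n^{-1}\kappa_n+o_p(\sigma_n),\qquad\kappa_n=\frac\gamma2\sum_ia_iv_i\{1_d-(d+1)p_i^*\}\otimes x_i .
$$
*If $\gamma=0$ or $\beta_0=0$, then $\kappa_n=0$ and (N) holds. Otherwise $|\kappa_n|/\sigma_n\asymp\Lambda_n^{1/2}$.*

*(b) Let $\phi\ne\phi_0$, and let the design have an intercept. Let the clusters have a common size $m\to\infty$ and a common correlation $\rho^2$, which may depend on $n$, with $\limsup\rho^2<1$. Then (N) holds for every $\beta_0$ and all laws satisfying (3) and (C2) if and only if*
$$
\frac{n\nu}m\to0\quad\text{when }\gamma\ne0,\qquad\qquad\frac{n\nu}m=O(1)\quad\text{when }\gamma=0 .
$$

**Proof.** (a) Let $N_n=\sum_iv_i=O(1)$. Then $b_n\asymp N_n/n$ and $\sigma_n\asymp N_n^{1/2}/n=O(1/n)$. So (C2) gives $\sum_iE[|\varepsilon_i|^21\{|\varepsilon_i|>t\}]=o(N_n)$ for every $t>0$. Consequently
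$$
\sum_iE\big[|\varepsilon_i|^2\omega(|\varepsilon_i|)\big]=o(N_n) \tag{10}
$$
for every bounded function $\omega\geq 0$ on $[0,2]$ with $\omega(0+)=0$.

We have $B(y)=\frac\gamma2(y-1)^2+o((y-1)^2)$ and $E(P_{is}/p_{is}-1)^2=v_i(1/p_{is}-1)$. Also $\Delta^*(p)(1/p-1)=1_d-(d+1)p^*$. Thus (10) gives $\mu_n=\kappa_n+o(b_n)$. Taking $\omega(t)=t^2$ gives
$$
E|R_n-\mu_n|^2\le Cn^{-2}\sum_iE|\varepsilon_i|^4=o(\sigma_n^2).
$$
Since $b_n=O(\sigma_n)$, we have $R_n=\kappa_n+o_p(\sigma_n)$, and Lemma 4(a) yields the expansion.

The functions $v_i(1/t-1)$ satisfy (8), and the matrix condition of Theorem 7(i) holds. The derivation of (9) therefore gives $|\kappa_n|\asymp b_n$ when $\gamma\ne0$ and $\beta_0\ne0$.

(b) Write $v=\nu/m$, so that $\Lambda_n\asymp nv$. Sufficiency follows from (a).

The Dirichlet-multinomial laws satisfy (C2). Indeed, the fourth central moments of the beta and binomial distributions give $E|\varepsilon_i|^4\le C(\rho^4+m^{-2})\le Cv^2$, which implies Lyapunov's condition. The bound on $G_n$ follows from (C1) and balance. Suppose $\gamma\ne0$ and $nv$ is bounded but does not tend to zero. For these laws and any $\beta_0\ne0$, we have $|\mu_n|\asymp b_n$ by the proof of (a), so (N) fails by Lemma 4(c).

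It remains to treat unbounded $nv$. Pass to a subsequence with $nv\to\infty$ and $mv\to M\in[1,\infty]$, and use Dirichlet-multinomial laws off this subsequence. On it, (C2) holds for all laws satisfying (3), because $a_i|\varepsilon_i|\le C/n=o(\sigma_n)$.

For a law $L$ of $P$ with mean $p$, write $\psi(L)=\Delta^*(p)E_LB(P/p)$. We construct a fixed $p$ and laws $L_n$ with mean $p$, covariance $v\Delta(p)$ and $|\psi(L_n)|\ge cv$ for large $n$. Giving every cluster this law yields $|\mu_n|/\sigma_n\ge c\sqrt{nv}\to\infty$, so that (N) fails.

*Step 1: a component with non-vanishing bias.* Let $\mathrm{RC}_t$ be the random-clumped law with parameter $t\in(0,1]$. Its covariance is $\{t^2+(1-t^2)/m\}\Delta(p)$. As $m\to\infty$, $EB(P_s/p_s)$ tends to $f_t(p_s)$, where
$$
f_t(y)=yB(1-t+t/y)+(1-y)B(1-t).
$$
We claim that $f_t(p_1)\ne f_t(p_2)$ for some $t$ and some positive $p$. Suppose not. Take $p_1=y$, all other coordinates equal to $(1-y)/d$, and $t=zy$ with $z>0$ fixed. As $y\downarrow0$,
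$$
f_t(p_1)=yB(1+z-zy)+O(y^2),\qquad f_t(p_2)=O(y^2).
$$
So $B=0$ on $[1,\infty)$. Then $f_t(y)=(1-y)B(1-t)$, and taking $p_1\ne p_2$ gives $B=0$ on $[0,1)$. This contradicts $\phi\ne\phi_0$.

Fix such $t$ and $p$. By continuity we may take $p$ rational. Let $L'=(1-\alpha)\mathrm{RC}_1+\alpha\mathrm{RC}_t$. The limit $\bar\psi$ of $\psi(L')$ is affine in $\alpha$ and nonzero at $\alpha=1$. We can therefore fix $\alpha\in(0,1)$ with $\bar\psi\ne0$ and $1-\alpha>\limsup v$. The covariance of $L'$ is $v'\Delta(p)$, where $v'\ge1-\alpha$ and $v'\to\bar v=1-\alpha+\alpha t^2$.

*Step 2: matching the covariance.* Let $\ell\ge2$ be an integer such that $\ell p$ has integer coordinates. Let $L''$ be the law of the proportions in $m$ draws without replacement from $\ell m$ units with composition $p$. Its covariance is $v''\Delta(p)$, where
$$
v''=\frac{\ell-1}{\ell m-1}\le\frac1m\le v .
$$
A continuous convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). The fourth central moments of $L''$ are thus $O(m^{-2})$. Taylor's formula then gives
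$$
\psi(L'')/v''\to\kappa:=\tfrac\gamma2\{1_d-(d+1)p^*\}.
$$

For large $n$, let $L_n=e_nL'+(1-e_n)L''$, where $e_n\in[0,1]$ solves $e_nv'+(1-e_n)v''=v$. If $M<\infty$, then $v\to0$ and $e_n\to0$. Whether or not $M$ is finite,
$$
\frac{(1-e_n)v''}{v}\to\vartheta=\frac{1-1/\ell}{M},\qquad\frac{\psi(L_n)}v\to\vartheta\kappa+(1-\vartheta)\frac{\bar\psi}{\bar v}.
$$
The last expression is affine in $\vartheta$ and nonzero at $\vartheta=0$. Hence it vanishes for at most one $\ell$, and any other admissible $\ell$ completes the construction. ∎

For exactly multinomial clusters the range can be wider, but it never includes a fixed cluster size unless the estimator is $\widehat\beta_P$.

**Theorem 9.** *Let the clusters be multinomial with common size $m$.*

*(a) Let $m\to\infty$. Assume (C1), balanced weights and an intercept. Suppose that $\phi$ is infinitely differentiable near $1$, and that $q\ge2$ is the least integer with $B^{(q)}(1)\ne0$. Then (N) holds for every $\beta_0$ if and only if*
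$$
n=o\big(m^{2\lceil q/2\rceil-1}\big).
$$

*(b) Let $m$ be fixed. Then (N) holds for every $\beta_0$ and every design satisfying (C1) and (C2) if and only if*
$$
\phi=\phi_0\quad\text{on }\{0\}\cup[1/m,\infty). \tag{11}
$$
*In that case $\widehat\beta_\phi=\widehat\beta_P$ for every sample. If $d\ge2$, then (11) already follows from consistency for every $\beta_0$ in a single design that satisfies (C1) and has an intercept.*

For example, part (a) requires $n=o(m)$ for the Hellinger and Pearson divergences. It requires $n=o(m^3)$ for the negative exponential disparity $\phi(y)=e^{1-y}+y-2$, for which $q=3$.

For $m=1$, the last assertion of (b) is essentially the classical characterization of the logarithmic scoring rule (Shuford, Albert and Massengill, 1966). It is also related to the fact that Kullback-Leibler is the only phi-divergence that is a Bregman divergence (Jiao et al., 2014). Here only the multinomial family with one value of $m$ is used.

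**Proof.** Let $X$ be binomial$(m,t)$, and put $g(t)=EB(X/(mt))=EA(X/(mt))$. If the design has an intercept and all $p_i$ equal $p$, the intercept coordinates of $\mu_n$ are
$$
\Delta^*(p)\,\big(g(p_1),\dots,g(p_{d+1})\big)^T. \tag{12}
$$

(a) Put $j=\lceil q/2\rceil$, $z=1/t-1$ and $W=X/(mt)-1$. The second and third cumulants of $W$ are $z/m$ and $z(z-1)/m^2$, and the $l$-th is $O(m^{1-l})$. The moment-cumulant formula gives
$$
EW^{2j}=c_jz^jm^{-j}+O(m^{-j-1}),\qquad EW^{2j-1}=c_j'z^{j-1}(z-1)m^{-j}+O(m^{-j-1}),
$$
with $c_j,c_j'>0$. The second formula is needed only for $j\ge2$. Also $E|W|^{2j+1}=O(m^{-j-1/2})$. Expanding $B$ to order $2j$, we find
$$
g(t)=m^{-j}\{Q(z)+o(1)\},
$$
uniformly on compact subsets of $(0,1)$. The polynomial $Q$ is nonzero, because $z^j$ and $z^{j-1}(z-1)$ are linearly independent. Since $Q(0)=0$, it is nonconstant.

Thus $\mu_n=O(m^{-j})$ for every $\beta_0$. Choose $p$ with $p_1$ small and the other coordinates equal. Then $Q(1/p_1-1)\ne Q(1/p_2-1)$, and (12) gives $|\mu_n|\asymp m^{-j}$.

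Since $E|\varepsilon_i|^4=O(m^{-2})$, condition (C2) holds and $R_n-\mu_n=o_p(\sigma_n)$, with $\sigma_n\asymp(nm)^{-1/2}$. By Lemma 4(a) and (c), (N) holds for every $\beta_0$ exactly when $m^{-j}=o((nm)^{-1/2})$.

(b) Condition (11) is equivalent to $B=0$ on $\{0\}\cup[1/m,\infty)$. All ratios $P_{is}/\pi_{is}(\beta)$ lie in this set. Under (11) the two criteria therefore coincide, and Remark 6 gives (N). We prove the converse in two cases.

*Case $d\ge2$.* By Lemma 4(b), consistency makes (12) vanish for all $p$. So $g(t)=g(t')$ whenever $t+t'<1$, and $g$ is constant on $(0,1)$. Letting $t\uparrow1$ shows that $g\equiv0$.

Put $y=1/(mt)>1/m$. Since $A\ge0$ on $[1,\infty)$, for $y>1$ we have
$$
0=g(t)\ge-(1-t)^m\phi(0)+mt(1-t)^{m-1}A(y).
$$
Hence $0\le A(y)\le\phi(0)y$, and the function
$$
D(y)=\frac{A(y)-\phi(0)(y-1)}{y}
$$
is bounded on $[1,\infty)$. Its numerator vanishes at $0$ and has mean zero when evaluated at $X/(mt)$. Size-biasing the binomial distribution gives
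$$
E\,D\big((1+X')y\big)=0,\qquad X'\sim\text{binomial}\big(m-1,\tfrac1{my}\big),\quad y>1/m. \tag{13}
$$
For $y\ge3$ we have $\Pr(X'=0)\ge2/3$. So (13) gives $\sup_{y\ge3}|D(y)|\le\frac12\sup_{y\ge3}|D(y)|$, and $D=0$ on $[3,\infty)$.

If $D=0$ on $[y_0,\infty)$, then (13) gives $D(y)=0$ for every $y\ge y_0/2$ with $y>1/m$. By iteration, $A(y)=\phi(0)(y-1)$ on $(1/m,\infty)$. Finally $A'(1)=1$ forces $\phi(0)=1$, and (11) follows.

*Case $d=1$.* Let $P$ be the proportion in the first category, let $p=p(\eta)=e^\eta/(1+e^\eta)$, and put
$$
u(P,\eta)=p(1-p)\Big\{A\Big(\frac Pp\Big)-A\Big(\frac{1-P}{1-p}\Big)\Big\}.
$$
Consistency in the design $x_i\equiv1$ gives $E_\eta u(P,\eta)=0$ for all $\eta$. Differentiating this identity gives $-E_\eta\partial_\eta u=E_\eta[u\,m(P-p)]$.

Now take equal weights and let $x_i$ alternate between $1$ and $2$. With $x$ uniform on $\{1,2\}$, put
$$
\zeta_1=x\,u(P,x\beta_0),\qquad\zeta_2=x\,m\{P-p(x\beta_0)\}.
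$$
The limit variance of $\sqrt n\,U_n(\beta_0)$ is $E\zeta_1^2$. Under (N), that of $\sqrt n(\widehat\beta_\phi-\beta_0)$ is $1/E\zeta_2^2$. Moreover $E\nabla^2F_n(\beta_0)\to E\zeta_1\zeta_2$. Hence (7) gives $E\zeta_1^2\,E\zeta_2^2=(E\zeta_1\zeta_2)^2$.

This is the equality case of the Cauchy-Schwarz inequality, and it holds for every $\beta_0$. Therefore
$$
u(P,\eta)=h(\eta)\{P-p(\eta)\},\qquad P\in\{0,1/m,\dots,1\},
$$
for a function $h$ with $h(\eta)=h(2\eta)$. Setting $P=1$ shows that $h$ is continuous, so it is constant. It also shows that $A(y)=A(0)+hy$ for $y>1$. Thus $h=1$ and $B=0$ on $\{0\}\cup[1,\infty)$. For $m\ge2$, taking $P=1/m<p$ now gives $B(1/(mp))=0$, which covers the interval $(1/m,1)$. ∎

## 5 Numerical example

Consider a one-way layout, in which $x_i$ is a group indicator, as in the survey example of CMP. The Cressie-Read criterion separates over groups. Within a group, its minimizer is $\widehat\pi_s\propto(\sum_ia_iP_{is}^{1+\lambda})^{1/(1+\lambda)}$, provided these sums are positive. For random partition laws, the law of large numbers shows that the estimate of the group's $r$-th coefficient differs by $o_p(1)$ from
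$$
\frac1{1+\lambda}\log\frac{\mathcal M(p_r)}{\mathcal M(p_{d+1})},\qquad\mathcal M(t)=\sum_ia_iE\Big(\sum_lT_{il}1\{\xi_l\le t\}\Big)^{1+\lambda}, \tag{14}
$$
where $i$ runs over the group.

Let $\lambda>0$. Then $\mathcal M(t)/t^{1+\lambda}$ is decreasing by (8), whereas
$$
\frac{\mathcal M(t)}t=\sum_ia_iE\sum_lT_{il}\Big(T_{il}+\sum_{l'\ne l}T_{il'}1\{\xi_{l'}\le t\}\Big)^\lambda
$$
is nondecreasing. Both directions reverse for $-1<\lambda<0$. In either case, (14) lies between the true coefficient and the true coefficient divided by $1+\lambda$. The second endpoint is attained when $m=1$ or $\rho=1$. This extreme case is the known tilting property of the $\alpha$-loss in classification (Sypherd et al., 2022).

For $\lambda=1$ the limit depends only on (3). Take a binary response with success probability $0.2$, no covariates and equal weights, so that $\beta_0=-\log4=-1.386$. For every overdispersed law,
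$$
\widehat\beta_{\phi_1}\xrightarrow{P}\frac12\log\frac{1+4v}{16+4v},\qquad v=\frac\nu m .
$$
Table 1 evaluates this formula at $m=21$. It compares the displacement with the standard error $\{v/(0.16n)\}^{1/2}$ implied by (N) at $n=60$. These values of $m$ and $n$ are those of the first simulation scenario of CMP.

| $\rho^2$ | $v$ | $\Lambda_n$ | limit of $\widehat\beta_{\phi_1}$ | displacement / standard error |
|---|---|---|---|---|
| 0 | 1/21 | 2.9 | −1.305 | 1.2 |
| 0.25 | 2/7 | 17.1 | −1.040 | 2.0 |
| 0.5 | 11/21 | 31.4 | −0.883 | 2.2 |
| 1 | 1 | 60 | −0.693 | 2.1 |

*Table 1. Limits of the pseudo minimum Pearson divergence estimator when $\beta_0=-1.386$.*

At $\rho^2=0.25$ the limit is exactly $\frac34\beta_0$.

The covariance in (N) can be wrong even when the centre is right. At $\beta_0=0$ in the same example, the explicit formula gives $\widehat\beta_{\phi_1}=\widehat\beta_P/(1+v)+o_p(n^{-1/2})$. Shrinkage is therefore a plausible explanation of the smaller errors that CMP observed for $\lambda>0$ at moderate $n$.

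## 6 Concluding remarks

The first-order equivalence of phi-divergence estimators requires each cluster's proportions to be accurate relative to the number of clusters. In the setting of Theorem 7 with equal clusters, it needs both $n=o(m)$ and $\rho^2=o(1/n)$. When $\Lambda_n\to\infty$ in that setting, Lemma 4(b) shows that the confidence ellipsoid defined by (N) has coverage tending to zero. Wald-type tests and design effect estimators justified by the theorem of CMP should be reconsidered accordingly.

The results assume bounded covariates and independent clusters. When $A$ is not convex and $b_n>b_0$, Theorem 5 gives no limit law, although the necessity results of Section 4 still apply. A general limit theory for that case remains open.
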